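# A First-Moment Regret Analysis for Bandits in Correlated Markovian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bandit problem of Fiez, Sekar, and Ratliff (2018), in which all arms act on one hidden Markov chain and rewards are reported as averages over epochs. We give a short proof of their main theorem, which bounds the number of suboptimal plays of the EpochUCB algorithm. The proof uses one tail estimate, for the lower tail of the optimal arm. Every other arm is handled by writing down the selection rule at its last play and taking an expectation. With the same algorithm and assumptions, the leading term improves from $24\log(n)/\Delta_j^2$ to $6\log(n)/\Delta_j^2$, and the gap-dependent and gap-independent regret bounds follow at once. We also prove a stronger form of their theorem on EpochGreedy. All results cover both discount-averaged and time-averaged feedback.

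## 1 Introduction

A platform that repeatedly makes offers to a user also changes that user's preferences. Fiez et al. (2018) model this with a hidden state whose transition matrix is determined by the arm being played. Their algorithms, EpochUCB and EpochGreedy, hold each arm for epochs of increasing length and attain logarithmic regret. Any analysis of these algorithms has to deal with three features of the model.

***Biased Feedback:*** An epoch starts wherever the previous one ended, so its expected reward differs from the stationary reward of the arm.

***Dependent Observations:*** The arms share a state, so there is no independent stream of rewards attached to each arm.

***Random Sample Sizes:*** The number of observations of an arm depends on what those observations were.

The last two features complicate tail estimates, but they have no effect on the mean of a martingale. Our aim is to use means in place of tail estimates wherever we can.

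### 1.1 Contributions and Organization

The question behind this paper is the following: *To show that EpochUCB abandons a suboptimal arm, must we show that it estimates that arm accurately?*

We need not. Call the *deficit* of an arm the amount by which its observed rewards fall short of the optimal stationary reward, summed over its plays. As long as the optimal arm is not underestimated, the selection rule keeps the deficit of an arm played $T$ times below a quantity of order $\sqrt{T\log n}$. The expected deficit, however, grows linearly in $\mathbb E[T]$. Comparing the two rates proves the main theorem (Theorem 4). Summing the deficits proves the gap-independent regret bound.

For EpochGreedy, we place the exploration probability and the reward noise in a single exponential process. This removes Bernstein's inequality and the decomposition over sample sizes. It also avoids an incorrect estimate in the original proof (Remark 8).

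Section 2 states the problem, Section 3 contains the analysis, and Section 4 concludes. Appendix A lists the notation. The proof of Theorem 4 follows its statement, while the mixing lemma and the EpochGreedy theorem are proved in Appendix B. No lemma of Fiez et al. is assumed, and the only concentration result we quote is Hoeffding's lemma.

### 1.2 Background and Related Work

The model, algorithms, and constants are those of Fiez et al. (2018). They build on Mazumdar et al. (2017), who already split epoch rewards into a mixing bias and a martingale. We use that split too. Our bound on the bias is the $L^2$ argument of Fill (1991). More recently, Hira et al. (2026) studied hidden states with a separate chain for each arm. They divide the suboptimal plays into four classes and bound each one.

The original analysis of EpochUCB follows Auer et al. (2002). The simplest versions of that argument known to us are written for independent rewards (Bubeck and Cesa-Bianchi, 2012; Lattimore and Szepesvári, 2020, Chapter 7; Krishnamurthy, 2025). Each applies a concentration inequality to the suboptimal arm as well as the optimal one, and chooses a sample size beyond which the two are separated. Our proof has neither the tail estimate for the suboptimal arm nor the choice of sample size.

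The devices we use instead have precedents:

1. *Empirical Regret at the Last Play:* Bounding a learner's empirical regret at its last selection is an idea from regret balancing (Abbasi-Yadkori et al., 2020).
2. *Wald's Identity:* Comparing a linear drift with a boundary in expectation goes back to Wald (1944). Ren and Zhang (2024) apply it to a square-root boundary in their analysis of UCB. Their count of suboptimal plays has the sharp leading constant, but uses Gaussian laws and independence across arms.
3. *Exponential Supermartingales:* Indexing these by rounds, with a random number of plays in the exponent, is standard (e.g., Garivier and Cappé, 2011).

## 2 Preliminaries

### 2.1 Problem Statement

There are $m\ge2$ arms and a finite state space $\Theta$. Arm $j\in[m]$ has a transition matrix $P_j$ on $\Theta$.

**Assumption 1.** *Every $P_j$ is irreducible and aperiodic.*

Let $\pi_j$ be the stationary distribution of $P_j$, and let $\tilde P_j(\theta,\theta')=\pi_j(\theta')P_j(\theta',\theta)/\pi_j(\theta)$ be its time reversal.

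**Assumption 2.** *Every $P_j\tilde P_j$ is irreducible.*

Both assumptions are in force throughout. Let $\lambda_j\in[0,1)$ be the square root of the second largest eigenvalue of $P_j\tilde P_j$, with $\lambda_j=0$ if $|\Theta|=1$.

The initial state is arbitrary, and the state is never observed. In epoch $k$, a policy selects an arm $\alpha(k)$ using its past observations and possibly independent randomness. If it selects an arm $j$ that was selected $i$ times before, the epoch lasts $\tau_i=\tau_0+\zeta i$ iterations, where $\tau_0,\zeta$ are positive integers. Each iteration draws a reward in $[0,1]$ from a law determined by $j$ and the current state $\theta$, with mean $f_j(\theta)$. The state then moves according to $P_j$.

**Reward Models:** Fix $\gamma\in(0,1]$. After an epoch $k$ of length $\tau$, the policy observes a weighted average $r_k\in[0,1]$ of the rewards in that epoch. Iteration $t=0,\dots,\tau-1$ has weight proportional to $\gamma^{\tau-1-t}$. The feedback is *discount-averaged* if $\gamma<1$ and *time-averaged* if $\gamma=1$.

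Let $\mu_j=\sum_\theta\pi_j(\theta)f_j(\theta)$. Fix an arm $j_*$ that maximizes $\mu_j$, written $*$ in subscripts, and let $\Delta_j=\mu_*-\mu_j$. The *cumulative regret* is
$$R(n)=n\mu_*-\mathbb E\Big[\sum_{k=1}^n r_k\Big].$$
We write $T_j(k)$ for the number of epochs among the first $k$ in which $j$ is selected, and $S_j(k)$ for the sum of the observed rewards in those epochs.

The algorithms and their guarantees involve the following quantities. Put
$$p_j=\min_\theta\pi_j(\theta),\qquad C_j=\tfrac12\sqrt{1+(1-p_j)^2/p_j},\qquad \phi_j=\max\{\gamma,\lambda_j\}.$$
Set $L_j(0)=0$, and define $L_j(s)$ for $s\ge1$ and $\rho_j$ according to the type of feedback.

1. *Discount-Averaged Reward Feedback.* Let $w_j(\tau)=\phi_j^{\tau}/|\gamma-\lambda_j|$ if $\gamma\notin\{\lambda_1,\dots,\lambda_m\}$, and $w_j(\tau)=\tau\phi_j^{\tau-1}$ otherwise. Then
$$L_j(s)=C_j\sum_{i=0}^{s-1}w_j(\tau_i),\qquad \rho_j=C_j\sum_{i=0}^{\infty}w_j(\tau_i).$$
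2. *Time-Averaged Reward Feedback.*
$$L_j(s)=\frac{C_j}{1-\lambda_j}\Big(\frac1{\tau_0}+\frac1\zeta\log\Big(1+\frac{\zeta s}{\tau_0}\Big)\Big),\qquad \rho_j=\frac{C_j(1+\zeta/\tau_0)}{\sqrt{\zeta\tau_0}\,(1-\lambda_j)}.$$

These are exactly the quantities of Fiez et al., who write the series in closed form. Each $L_j$ is nondecreasing.

### 2.2 Details on the Existing Method

The existing proof attributes a play of a suboptimal arm $j$ to one of three events: (*i*) the optimal arm is underestimated, (*ii*) arm $j$ is overestimated, or (*iii*) the confidence window of $j$ is still wide. It bounds the first two by summing over the epoch and both sample sizes. It excludes the third by solving for a sufficient sample size, once for each form of $L_j$. Only event (*i*) appears below.

## 3 Regret Analysis

We first relate deficits to numbers of plays for an arbitrary policy, and then turn to the two algorithms.

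### 3.1 Regret Decomposition

Let $\mathcal F_k$ be generated by the selections and observations of the first $k$ epochs. Define
$$\bar r_k=\mathbb E[r_k\mid\mathcal F_{k-1},\alpha(k)],\qquad Y_j(k)=\sum_{t=1}^k I\{\alpha(t)=j\}(r_t-\bar r_t).$$
Every summand has mean zero, so $\mathbb E[Y_j(k)]=0$. The next lemma is the only place where the Markov chain enters.

**Lemma 1 (Accumulated Bias).** *For every policy, arm $j$, and $k\ge0$, almost surely*
$$|S_j(k)-\mu_jT_j(k)-Y_j(k)|\le L_j(T_j(k))\le\rho_j\sqrt{T_j(k)}.$$

The proof, in Appendix B.1, bounds the bias of the $t$-th iteration of an epoch by $C_j\lambda_j^t$ and sums.

Define the *deficit* of arm $j$ by
$$D_j(k)=\mu_*T_j(k)-S_j(k).$$
It changes only when $j$ is selected, and then increases by at most one. Summing over arms, and taking expectations in Lemma 1, gives the two parts of the following statement.

**Proposition 2 (Regret Decomposition).** *For every policy, $R(n)=\sum_j\mathbb E[D_j(n)]$, and for every arm $j$,*
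$$\big|\mathbb E[D_j(n)]-\Delta_j\mathbb E[T_j(n)]\big|\le\mathbb E[L_j(T_j(n))].$$

### 3.2 Preliminaries for Algorithm-Based Regret Bounds

**Proposition 3 (Hoeffding, 1963).** *If $X$ takes values in $[0,1]$, then $\mathbb E[e^{u(X-\mathbb E[X])}]\le e^{u^2/8}$ for every real $u$.*

Apply this to the law of $r_k$ given $\mathcal F_{k-1}$ and $\alpha(k)$. By induction on $k$, for every real $u$,
$$\mathbb E\big[\exp\big(uY_j(k)-u^2T_j(k)/8\big)\big]\le1.\tag{1}$$

### 3.3 EpochUCB Algorithm Analysis

EpochUCB selects each arm once. In every epoch $k>m$, it selects an arm maximizing
$$U_j(k)=\frac{S_j(k-1)+L_j(s)+\sqrt{6s\log k}}{s},\qquad\text{where } s=T_j(k-1).$$
Ties are broken arbitrarily.

**Theorem 4 (Suboptimal Plays of EpochUCB).** *Under Assumptions 1 and 2, for every $\gamma\in(0,1]$, every $n\ge1$, and every arm $j$ with $\Delta_j>0$,*
$$\mathbb E[T_j(n)]\le\frac{1}{\Delta_j^2}\big(2\rho_j+\sqrt{6\log n}+2\big)^2.\tag{2}$$
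*Moreover, the bound of Fiez et al. holds:*
$$\mathbb E[T_j(n)]\le\frac{4}{\Delta_j^2}\big(\rho_j+\sqrt{6\log n}\big)^2+3+2\log n.\tag{3}$$

**Proof.** If $n\le m$, then $T_j(n)\le1$ and both bounds are immediate. So let $n>m$, and put $a=\sqrt{6\log n}\ge2$ and $x_j=\mathbb E[T_j(n)]\ge1$.

Call an epoch $k$ *bad* if $k>m$ and $U_*(k)<\mu_*$. If $k$ is bad and $T_*(k-1)=s$, then Lemma 1 gives $Y_*(k-1)<-\sqrt{6s\log k}$. On this event, with $u=-4\sqrt{6\log(k)/s}$,
$$uY_*(k-1)-u^2T_*(k-1)/8>12\log k.$$
By (1) and Markov's inequality, the event has probability at most $k^{-12}$. Summing over $s<k$ gives $P(k\text{ is bad})\le k^{-11}$.

Let $K\le n$ be the last epoch in which $j$ is selected, and let $s=T_j(K-1)$. If $K$ is not bad, then
$$D_j(n)\le D_j(K-1)+1\le L_j(s)+a\sqrt s+1.$$
For $K>m$, the second inequality follows on multiplying $U_j(K)\ge U_*(K)\ge\mu_*$ by $s$. For $K\le m$, it holds because $s=0$. If $K$ is bad, we use $D_j(n)\le K$, which contributes at most $\sum_{k\ge3}k\cdot k^{-11}<1$ in expectation. Since $\mathbb E[\sqrt{T_j(n)}]\le\sqrt{x_j}$ and $x_j\ge1$,
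$$\mathbb E[D_j(n)]\le\mathbb E[L_j(T_j(n))]+(a+2)\sqrt{x_j}.\tag{4}$$

Proposition 2 and Lemma 1 now give
$$\Delta_jx_j\le2\,\mathbb E[L_j(T_j(n))]+(a+2)\sqrt{x_j}\le(2\rho_j+a+2)\sqrt{x_j}.$$
This is (2), and (3) follows because $a+2\le2a$. ∎

Combining (2) with Proposition 2 gives the first regret bound. Using (3) instead gives it in its original form.

**Corollary 5 (Gap-Dependent Regret of EpochUCB).** *For every $n\ge1$,*
$$R(n)\le\sum_{j:\Delta_j>0}\frac{(2\rho_j+\sqrt{6\log n}+2)^2}{\Delta_j}+\sum_{j\in[m]}L_j(n).$$

**Corollary 6 (Gap-Independent Regret of EpochUCB).** *For every $n\ge1$,*
$$R(n)\le\big(\sqrt{6\log n}+2\big)\sqrt{mn}+\sum_{j\in[m]}L_j(n).$$

**Proof.** If $n\le m$, then $R(n)\le n\le\sqrt{mn}$. Otherwise (4) holds for every arm, since its proof did not use $\Delta_j>0$. Sum it over $j$ and use $\sum_j\sqrt{x_j}\le\sqrt{mn}$. ∎

#### 3.3.1 Discussion of Regret Bounds

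For $n\ge2$, the first term in Corollary 6 is at most $\sqrt{24mn\log n}$. The corresponding term of Fiez et al. is
$$\Big(n\sum_j\big(4\rho_j^2+8\rho_j\sqrt{6\log n}+26\log n+2\big)\Big)^{1/2},$$
and their bound is trivial for $n=1$. Their corollary is therefore recovered, and the mixing constants no longer multiply $\sqrt n$.

The gain of a factor of four in (2) comes from the step we removed. The existing proof pays for the term $\sqrt{6\log(n)/s}$ twice: once because it is part of the index, and once to cover the noise of the suboptimal arm. In expectation that noise costs nothing.

### 3.4 EpochGreedy Algorithm Analysis

Fix a horizon $n$ and let $\kappa=\max\{L_j(s)/\sqrt s: j\in[m],\,s\in[n]\}$. As in Fiez et al., choose parameters satisfying
$$0<d\le\min_{j\ne j_*}\Delta_j,\qquad c'>8,\qquad c\ge\max\{c'\kappa^2,d^2\},$$
and let $c''=4c'(\sqrt{c'/2}-2)^{-2}$. We abbreviate $A=c/d^2\ge1$ and $q_k=e^{1/2}k/(Am)$.

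In epoch $k$, EpochGreedy selects a uniformly random arm with probability $\varepsilon_k=\min\{1,Am/k\}$. Otherwise it selects an arm maximizing $S_j(k-1)/T_j(k-1)$, with $0/0=0$.

**Theorem 7 (Suboptimal Selections of EpochGreedy).** *Under Assumptions 1 and 2, for $Am\le k\le n$ and $j\ne j_*$,*
$$P(\alpha(k)=j)\le\frac Ak+3q_k^{-2c/c''}.\tag{5}$$
*Moreover, the bound of Fiez et al. holds:*
$$P(\alpha(k)=j)\le\frac Ak+2A\log(q_{k-1})\,q_{k-1}^{-A/5}+\frac{2ec''}{d^2}\,q_{k-1}^{-c/c''}.\tag{6}$$

Appendix B.2 contains the complete proof.

**Proof** (*sketch*). A greedy selection of $j$ requires an estimation error of $d/2$ on arm $j$ or on the optimal arm. For each of the two arms we form an exponential process that this error would make large. By Hoeffding's lemma, the process contracts in conditional mean whenever the arm is selected. In epoch $t$ this happens with probability at least $\varepsilon_t/m$. We multiply these contractions and apply Markov's inequality. ∎

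**Remark 8.** The original proof of (6) uses the estimate $\frac1{2m}\sum_{t\le k}\varepsilon_t\ge A\log q_k$. This fails for large $k$, because the left side is $\frac A2\log k+O(1)$. Theorem 7 shows that the stated conclusion is nevertheless correct.

If $2c>c''$, the last term of (5) is summable in $k$, and Proposition 2 gives a logarithmic regret bound. Fiez et al. derive theirs under the condition $c>c''$.

**Corollary 9 (Gap-Dependent Regret of EpochGreedy).** *If in addition $2c>c''$, there is a constant $B$, depending only on $c,c',d,m$, such that*
$$R(n)\le\Big(\frac c{d^2}\log n+B\Big)\sum_{j\ne j_*}\Delta_j+\sum_{j\in[m]}L_j(n).$$

## 4 Conclusion and Future Work

The guarantees for EpochUCB follow from a bound on the accumulated bias, a lower-tail estimate for the optimal arm, and the fact that martingale noise has mean zero. In particular, the dependence among the rewards of a suboptimal arm never has to be quantified.

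It would be interesting to know whether deficits simplify the analysis when several agents are served at once, as in the matching problem of Fiez, Sekar, Zheng, and Ratliff (2018). There the selection rule no longer compares each played arm with a single optimal arm.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $\alpha(k)$, $r_k$, $\bar r_k$ | Arm, observed reward, and its conditional mean in epoch $k$ |
| $\tau_i$ | Epoch length for an arm selected $i$ times before |
| $\mu_j$, $\Delta_j$ | Stationary reward and gap of arm $j$ |
| $T_j(k)$, $S_j(k)$ | Number of selections and total observed reward |
| $Y_j(k)$, $D_j(k)$ | Accumulated noise and deficit |
| $C_j$, $\lambda_j$ | Mixing constants |
| $L_j(s)$, $\rho_j$ | Bias bound after $s$ selections, and a constant with $L_j(s)\le\rho_j\sqrt s$ |
| $U_j(k)$ | EpochUCB index |
| $\varepsilon_k$ | EpochGreedy exploration probability |

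## Appendix B. Proofs

### B.1 Proof of Lemma 1

We drop the subscript $j$ and use the inner product $\langle g,h\rangle=\sum_\theta\pi(\theta)g(\theta)h(\theta)$. The matrix $\tilde P$ is the adjoint of $P$ and preserves the functions of $\pi$-mean zero. For such a function $h$,
$$\|\tilde Ph\|^2=\langle h,P\tilde Ph\rangle\le\lambda^2\|h\|^2.$$

Condition on $\mathcal F_{k-1}$ and $\alpha(k)=j$, which fixes the length $\tau$ of epoch $k$. Let $\beta$ be the conditional law of the first state of the epoch, and let $h=\beta/\pi-1$. Then $h$ has mean zero, $\|h\|^2\le1/p-1\le4C^2$, and $(\beta P^t)/\pi-1=\tilde P^th$. By the Cauchy–Schwarz inequality,
$$|\beta P^tf-\mu|=|\langle\tilde P^th,f-\tfrac12\rangle|\le C\lambda^t.$$
Averaging over the epoch gives
$$|\bar r_k-\mu|\le C\,\frac{\sum_{t=0}^{\tau-1}\gamma^{\tau-1-t}\lambda^t}{\sum_{t=0}^{\tau-1}\gamma^t}.\tag{7}$$
After $s$ selections of the arm, $S-\mu T-Y$ is a sum of $s$ such differences, with $\tau=\tau_0,\dots,\tau_{s-1}$. The case $s=0$ is trivial, so let $s\ge1$.

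**Case 1: $\gamma<1$.** The denominator in (7) is at least one. The numerator is at most $\tau\phi^{\tau-1}$, and for $\gamma\neq\lambda$ it equals $(\gamma^\tau-\lambda^\tau)/(\gamma-\lambda)\le\phi^\tau/|\gamma-\lambda|$. Hence the right side of (7) is at most $Cw(\tau)$, and the sum is at most $L(s)\le\rho\le\rho\sqrt s$.

**Case 2: $\gamma=1$.** The right side of (7) is at most $C/((1-\lambda)\tau)$. The sum is at most $L(s)$ because
$$\sum_{i=0}^{s-1}\frac1{\tau_i}\le\frac1{\tau_0}+\int_0^s\frac{dx}{\tau_0+\zeta x}.$$
With $z=\zeta/\tau_0$ and $y=\sqrt{zs}$, the remaining claim $L(s)\le\rho\sqrt s$ reads
$$z(1-y)+\log(1+y^2)\le y.$$
For $y\ge1$ this follows from $\log(1+y^2)\le y$. For $y<1$ we have $z\le y^2\le y$, so the left side is at most $y(1-y)+y^2=y$. ∎

### B.2 Proof of Theorem 7

Put $b=\sqrt{8/c'}\in(0,1)$, $u=(1-b)d$, and $v=bd/5$. Then
$$d=u+5v\le1,\qquad u^2=8d^2/c'',\qquad\kappa^2\le c/c'=25Av^2/8\le4Av^2.$$
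In particular, $L_i(s)\le2v\sqrt{As}\le v(A+s)$ for every arm $i$ and $0\le s\le n$.

Exploration selects $j$ in epoch $k$ with probability $A/k$. A greedy selection of $j$ requires
$$S_j(k-1)\ge(\mu_j+d/2)T_j(k-1)\quad\text{or}\quad S_*(k-1)\le(\mu_*-d/2)T_*(k-1).\tag{8}$$
Indeed, if both fail, then both counts are positive and the optimal arm has the strictly larger empirical mean.

Take $(i,\sigma)=(j,1)$ for the first event and $(i,\sigma)=(j_*,-1)$ for the second, and define
$$W_t=\exp\big(u\sigma Y_i(t)-u(d/2-v)T_i(t)\big).$$
By Lemma 1, the event in question implies $W_{k-1}\ge e^{-uvA}$.

The process $W$ is unchanged in an epoch where $i$ is not selected. When $i$ is selected, Proposition 3 shows that $W$ is multiplied by a factor of conditional mean at most $e^{-g}$, where
$$g=u(d/2-v)-u^2/8=\tfrac32(uv+u^2/4)\in(0,\tfrac12].$$
Note that $1-e^{-g}\ge g/(1+g)\ge uv+u^2/4$. Since $P(\alpha(t)=i\mid\mathcal F_{t-1})\ge\varepsilon_t/m$,
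$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}\Big(1-\frac{\varepsilon_t}m(1-e^{-g})\Big)\le W_{t-1}\exp\Big(-\frac{\varepsilon_t}m\Big(uv+\frac{u^2}4\Big)\Big).$$
Let $x=\sum_{t<k}\varepsilon_t/m$. By Markov's inequality, each event in (8) has probability at most
$$\exp\big(uv(A-x)-u^2x/4\big).$$
Since $\varepsilon_t$ is nonincreasing,
$$x\ge\int_1^k\min\Big\{\frac1m,\frac At\Big\}\,dt=A-\frac1m+A\log\frac k{Am}.$$
Because $m\ge2$, $A\ge1$, and $k\ge Am$, this gives $A-x\le1/2$ and $x\ge A\log q_k$. Also $uv\le1/5$ and $u^2A/4=2c/c''$. The two events therefore have total probability at most $2e^{1/10}q_k^{-2c/c''}$, which proves (5).

It remains to deduce (6). Since $c''>8$, $d\le1$, and $q_k>\max\{1,q_{k-1}\}$, the last term of (5) is at most the last term of (6). For $k\ge3$ we have $q_{k-1}\ge\frac23e^{1/2}>1$, so the middle term of (6) is positive. The only other possibility is $k=m=2$ and $A=1$. Then $q_1=e^{1/2}/2$, the middle term exceeds $-1/2$, and the last term exceeds $16e$, so (6) is trivial. ∎
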